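\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbf{N}}
\newcommand{\prog}{\{0,1\}^*}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\infct}{<_{\rm ct}}
\newcommand{\supct}{>_{\rm ct}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\card}{\mathit{card}}
\newcommand{\ord}{\mathit{ord}}
\newcommand{\ind}{\mathit{index}}
\newcommand{\Church}{\mathit{Church}}
\newcommand{\vN}{\mathit{vN}}
\newcommand{\PP}{\Pi^1_1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{\large\sc Representations of Integers\\
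by Hereditarily Enumerable Sets\\ and Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff showed that effective set theoretic
representations of integers yield the first five Kolmogorov complexities
in the hierarchy of jump oracles and infinite computations. The objects
that they count or order are integers. We replace these by hereditarily
r.e.\ sets of rank less than $\alpha$, with the integers as atoms, and
determine the resulting complexities, up to an additive constant, for
every recursive ordinal $\alpha\geq1$. Successor ranks give levels of the
transfinite jump hierarchy. At a limit rank $\alpha$, the cardinal
representation gives such a level if and only if $\alpha$ is a multiple
of $\omega^\omega$; otherwise it gives an intermediate complexity, which
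we identify. Over all well-founded hereditarily r.e.\ sets, cardinal and
ordinal representations both give $\PP$ Kolmogorov complexity. We also
treat non-well-founded hereditarily r.e.\ sets.
\end{abstract}

\section{Kolmogorov complexities}

\begin{notation}\label{not}\ \\
1) For $f,g:\N\to\N$, write $f\leqct g$ if $f-g$ is bounded above.
Write $f\eqct g$ if $f\leqct g$ and $g\leqct f$, and $f\infct g$ if only
the first of these holds.
\smallskip\\
2) $W_e$ is the domain of the $e$-th partial recursive function
$\varphi_e$. The number of elements of $A$ is $\#A$. For $A\subseteq\N$
and $i=0,1$, put $A^i=\{x:2x+i\in A\}$. The section of a relation $S$ at
$p$ is $S_p$. Angle brackets denote a recursive coding of tuples.
\smallskip\\
3) The expressions $2\beta$, $3\beta$, $\omega\beta$ are ordinal products.
Thus $2(\lambda+k)=\lambda+2k$ for $\lambda$ limit and $k$ finite.
A multiple of $\omega^\omega$ is an ordinal $\omega^\omega\beta$.
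\smallskip\\
4) Ordinals given to algorithms are taken in a fixed recursive
presentation of a sufficiently large recursive ordinal, in which the set
of limits, the sum and the maps $\beta\mapsto2\beta$,
$\beta\mapsto\omega\beta$ are recursive. Cantor normal forms with
exponents in $\omega+L$, for any recursive well-order $L$, provide one.
\end{notation}

\subsection{Kolmogorov complexity and set theoretic outputs}

Let $K$ be plain Kolmogorov complexity on $\N$. Let $K^\infty$ be its
variant in which the output is written in unary by a computation that need
not halt. Primes indicate the oracles $\emptyset',\emptyset'',\ldots$
The hierarchy
\[
K\supct K^\infty\supct K'\supct{K'}^\infty\supct K''\supct\cdots
\]
goes back to Becher, Daicz \& Chaitin, 2001 \cite{BDC}.

Ferbus-Zanda \& Grigorieff, 2002 \cite{FG02}, recovered its first four
terms with no oracle, by changing what counts as an output of $n$. Their
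Main Theorem matches these terms, in order, with Church iterators,
cardinals of r.e.\ subsets of $\N$, differences of such cardinals, and
order types of r.e.\ preorders on $\N$. In 2006 \cite{FG06} they showed
that the number of classes of an r.e.\ equivalence relation gives
${K'}^\infty$, and that differences of such numbers give $K''$. We know of
no later extension of this list.

In set theory, the elements of a finite set may themselves be sets. This
raises two questions.
\begin{enumerate}
\item[(Q1)] \emph{Which complexities appear when the objects counted or
ordered are sets of higher rank?}
\item[(Q2)] \emph{Do they always belong to the hierarchy of jumps and
infinite computations?}
\end{enumerate}
Thm.~\ref{main} answers (Q1) at all ranks of the hereditarily r.e.\ sets.
The results just recalled correspond to its lowest case. The answer to
(Q2) is negative, and Cor.~\ref{cor} lists the recursive ranks at which
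it fails.

\subsection{Transfinite jumps and infinite computations}

We use the hyperarithmetical hierarchy as in Ash \& Knight \cite{AK}.
A $\Sigma_0$ or $\Pi_0$ sentence is a truth value. For $\xi\geq1$, a
$\Sigma_\xi$ sentence is the disjunction of a recursive sequence of
$\Pi_{\zeta_j}$ sentences with $\zeta_j<\xi$, and dually for $\Pi_\xi$.
A relation is $\Sigma_\xi$ if its instances are effectively given by
$\Sigma_\xi$ sentences. Uniformly in $\beta$, the $\Sigma_{1+\beta}$
relations are those which are r.e.\ in $\emptyset^{(\beta)}$.

Let $\Gamma$ be $\Sigma_\xi$, with $\xi\geq1$, or $\PP$. We need the
following classical facts (cf.\ \cite{AK,Rogers}).
\begin{itemize}
\item $\Gamma$ is closed under existential number quantifiers and
effectively given finite conjunctions. The class $\PP$ is also closed
under universal number quantifiers.
\item Every $\Gamma$ relation on integers is uniformized by a partial
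function with graph in $\Gamma$.
\item There is $U^\Gamma\subseteq\prog\times\N$ in $\Gamma$ such that, for
every $S\subseteq\prog\times\N$ in $\Gamma$, some word $u$ satisfies
$S_p=U^\Gamma_{up}$ for all $p$.
\end{itemize}
Let $\Phi_\Gamma$ uniformize $U^\Gamma$. For $\Gamma=\Sigma_\xi$, all these
data are chosen uniformly in $\xi$, the word $u$ is computed from an index
of $S$, and we write $\xi$ for $\Gamma$ in subscripts and superscripts.

\begin{definition}
For $n\in\N$, and with all counted sets required to be finite, put
\begin{align*}
K_\Gamma(n)&=\min\{|p|:\Phi_\Gamma(p)=n\},\\
K^\infty_\Gamma(n)&=\min\{|p|:\#U^\Gamma_p=n\},\\
K^\Delta_\Gamma(n)&=\min\{|p|:\#(U^\Gamma_p)^0-\#(U^\Gamma_p)^1=n\}.
\end{align*}
\end{definition}

By universality, these complexities are optimal up to a constant among
those defined in the same way from other $\Gamma$ functions or relations.
Thus $K_{1+\beta}$ is $K$ relative to $\emptyset^{(\beta)}$. By the
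relativized cardinal case of \cite{FG02}, $K^\infty_{1+\beta}$ is
$K^\infty$ relative to $\emptyset^{(\beta)}$. In particular $K_1\eqct K$
and $K_2\eqct K'$. We call the family of all $K_\xi$ and $K^\infty_\xi$,
for recursive $\xi\geq1$, the \emph{jump hierarchy}.

Complexity based on $\PP$ machines was studied, in prefix-free form, by
Hjorth \& Nies, 2007 \cite{HN}. Point 1 of the next proposition is from
\cite{FG06}, and point 2 is the analog of \cite{BDC}. Point 3 reflects the
gap between finite-change approximations and computability in Kleene's
$\mathcal O$, cf.\ Bienvenu, Greenberg \& Monin, 2017 \cite{BGM}.

\begin{proposition}\label{hier}\ \\
1) $K^\Delta_\xi\eqct K_{\xi+1}$.\\
2) $K_\Gamma\supct K^\infty_\Gamma\supct K^\Delta_\Gamma$.\\
3) $K^\Delta_{\PP}\supct K^{\mathcal O}$, where $K^{\mathcal O}$ is $K$
relative to $\mathcal O$.
\end{proposition}

\begin{proof}
1) Let $\Sigma_\xi$ be the class of $A$-r.e.\ relations. The oracle $A'$
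computes the cardinal of a finite $A$-r.e.\ set from an index. Conversely,
on its domain $\Phi_{\xi+1}$ is the limit of an $A$-recursive
approximation starting from $0$. The limit is the total increase minus the
total decrease, and both are cardinals of uniformly $A$-r.e.\ sets.

\smallskip
2) The weak inequalities are clear. The set
$\{i:\exists p\ (|p|\leq l\wedge i\leq\Phi_\Gamma(p))\}$ is finite and in
$\Gamma$ uniformly in $l$. Its cardinal $n$ satisfies $K_\Gamma(n)>l$ and
$K^\infty_\Gamma(n)\leq\log_2l+O(1)$.

Now let $n$ be least with $K^\infty_\Gamma(n)>l$, so that $n<2^{l+1}$.
Then $n$ is a function, computable from $l$, of the truth values of the
$\Gamma$ statements $\#U^\Gamma_p\geq k$, where $|p|\leq l$ and
$k\leq2^{l+1}$. Write this function as a multilinear polynomial with
integer coefficients. Each monomial is the truth value of a $\Gamma$
statement. Separating positive and negative coefficients expresses $n$ as
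a difference of cardinals of two finite $\Gamma$ sets, uniformly in $l$.
Hence $K^\Delta_\Gamma(n)\leq\log_2l+O(1)$.

\smallskip
3) For a $\PP$ set, having at least $k$ elements and being infinite are
both $\PP$ properties. So the function
$p\mapsto\#(U^{\PP}_p)^0-\#(U^{\PP}_p)^1$ and its domain are
$\mathcal O$-recursive. This gives the weak inequality. It also shows
that $\mathcal O$ computes from $l$ the least $n$ with
$K^\Delta_{\PP}(n)>l$, which gives strictness.
\end{proof}

\subsection{Programs which select their oracle}

At limit ranks we shall meet descriptions in two stages. A program of
level $\eta$ outputs a level $\xi$ together with a program to be run at
that level.

\begin{definition}
For a recursive limit ordinal $\lambda$ and $1\leq\eta\leq\lambda$, put
\[
K_{\eta,\lambda}(n)=\min\{K_\eta(\langle\xi,q\rangle):
1\leq\xi<\lambda,\ \Phi_\xi(q)=n\}.
\]
\end{definition}

\begin{proposition}\label{mixed}
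If $1\leq\xi<\lambda$ and $1\leq\eta<\eta'\leq\lambda$, then
\[
K_\xi\supct K_{\eta,\lambda}\supct K_{\eta',\lambda}.
\]
Moreover, $K_{\lambda,\lambda}\eqct K_\lambda$.
\end{proposition}

\begin{proof}
The map $q\mapsto\langle\xi+1,q\rangle$ gives
$K_{\eta,\lambda}\leqct K_{\xi+1}\infct K_\xi$. Clearly
$K_{\eta',\lambda}\leqct K_{\eta,\lambda}$.

Given $l$, a $\Sigma_\eta$-complete oracle computes the finite list $L$ of
pairs $\langle\zeta,q\rangle$ with $1\leq\zeta<\lambda$ and
$K_\eta(\langle\zeta,q\rangle)\leq l$. Let $n$ be the least integer which
is not $\Phi_\zeta(q)$ for any pair of $L$. Then $K_{\eta,\lambda}(n)>l$.
From $L$ one computes a level $\zeta'<\lambda$ above those in $L$ and a
$\Sigma_{\zeta'}$ definition of $n$, hence a word $q'$ with
$\Phi_{\zeta'}(q')=n$. The map $l\mapsto\langle\zeta',q'\rangle$ has a
$\Sigma_{\eta+1}$ graph, so $K_{\eta',\lambda}(n)\leq\log_2l+O(1)$.

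For $\eta=\lambda$, the composition of the two stages has a
$\Sigma_\lambda$ graph. Conversely, a first stage which knows $n$ can
output a level $1$ program for $n$.
\end{proof}

\section{Representations of integers}

\subsection{Hereditarily r.e.\ sets}

We regard the elements of $\N$ as atoms. They are not sets, and in
particular they differ from the finite von Neumann ordinals.

\begin{definition}[Codes]\ \\
1) The integer $2a$ is the code of the atom $a$ and has no children. The
integer $2e+1$ is a set code, whose \emph{children} are the elements of
$W_e$. A code is \emph{well-founded} if no infinite chain of children
starts from it.
\smallskip\\
2) The \emph{value} $[c]$ of a well-founded code is the atom it codes, or
else the set of values of its children. Its \emph{rank} is
$\rk c=\sup\{\rk d+1:d\text{ child of }c\}$. This is a recursive ordinal
depending only on $[c]$. An ill-founded code has rank $\infty$, which is
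above all ordinals.
\smallskip\\
3) Put $V_\alpha=\{[c]:\rk c<\alpha\}$ and $V=\{[c]:\rk c<\infty\}$.
\smallskip\\
4) A binary relation $E$ on codes is \emph{stable} if $c\,E\,d$ holds
exactly in the following cases: $c,d$ code the same atom; or they are set
codes, every child $c'$ of $c$ has $c'E\,d'$ for some child $d'$ of $d$,
and every child $d'$ of $d$ has $c'E\,d'$ for some child $c'$ of $c$.
The largest stable relation is \emph{bisimilarity}. As in Aczel, 1988
\cite{Aczel}, we give values to all codes by identifying bisimilar ones.
The resulting universe is $V^+\supseteq V$.
\end{definition}

By induction on rank, every stable relation agrees with equality of values
on well-founded codes.

Reading an r.e.\ set of indices as a set of r.e.\ sets is suggested in a
working note left in the arXiv source of \cite{FG02}. Iterating this step
is essentially iterating the computable Friedman--Stanley jump of Clemens,
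Coskey \& Krakoff, 2020 \cite{CCK}.

\subsection{Effective representations and their complexities}

A \emph{representation} is a partial map $\rho$ from the r.e.\ subsets of
$\N$ onto $\N$. Its difference version is
$\Delta\rho(W)=\rho(W^0)-\rho(W^1)$. Following \cite{FG02,FG06}, for
$n\in\N$ put
\[
K[\rho](n)=\min\{|p|:\rho(U^1_p)=n\},
\]
where $U^1$ is the universal r.e.\ relation, and likewise for
$\Delta\rho$. No oracle is involved. If $h$ is total recursive, then
$\rho(W_{h(p)})=n$ implies $K[\rho](n)\leq|p|+O(1)$.

\begin{definition}
Let $X$ be $V_\alpha$ with $\alpha\geq1$, or $V$, or $V^+$.
\smallskip\\
1) {\bf Church representation.} A partial map $f$ from $X$ to $X$ has
index $e$ if, on any code of any $x\in X$, $\varphi_e$ halts exactly when
$f(x)$ is defined, and then returns a code of $f(x)$. Put
$\Church_X(W)=n$ if $W$ is the graph of a partial function sending every
index of every such $f$ to an index of its $n$-th iterate.
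\smallskip\\
2) {\bf Cardinal representation.} Put $\card_X(W)=n$ if $\{[c]:c\in W\}$
is a subset of $X$ with $n$ elements.
\smallskip\\
3) {\bf Ordinal and index representations.} Suppose that the relation
$R=\{([c],[d]):\langle c,d\rangle\in W\}$ is included in $X^2$. Put
$\ord_X(W)=n$ if the preorder generated by $R$ on its field has as
quotient a linear order with $n$ points. Put $\ind_X(W)=n$ if the
equivalence relation generated by $R$ on its field has $n$ classes.
\smallskip\\
4) {\bf Von Neumann representation.} For a recursive ordinal $\gamma$, put
$\vN_\gamma(W)=n$ if $\{[c]:c\in W\}$ is the von Neumann ordinal
$\omega\gamma+n$.
\end{definition}

\begin{remark}
We have $V_1=\N\cup\{\emptyset\}$, and equality of two of its elements can
be read off from their codes. So $X=V_1$ is the setting of \cite{FG02}, up
to a renaming of points. We do not consider the negative iterators of that
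paper.
\end{remark}

\subsection{Operations on codes}

Consider a system of finite objects, each of which is effectively either
declared to be an atom or given an r.e.\ set of children. The recursion
theorem uniformly turns these objects into codes. All constructions below
are of this kind. They are therefore \emph{total recursive} on codes,
whether or not the codes are well-founded. Objects and sequences of
objects are always understood to be given effectively by codes.

For $i\in\N$, define the \emph{tag} $\tau_i$ on atoms $a$ and sets $x$,
and the \emph{join} of a sequence of sets, by
\begin{gather*}
\tau_i(a)=\langle i,a+1\rangle,\qquad
\tau_i(x)=\{\langle i,0\rangle\}\cup\{\tau_i(y):y\in x\},\\
\textstyle\bigoplus_ix_i=\{\tau_i(y):i\in\N,\ y\in x_i\}.
\end{gather*}
The object $\tau_i(x)$ determines $i$. The relation $\tau_i(x)=\tau_i(y)$
between $x$ and $y$ is a bisimulation, since $\langle i,0\rangle$ is not a
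value of $\tau_i$. Hence $(i,x)\mapsto\tau_i(x)$ is injective on $V^+$,
and a join determines all its components.

On $V$ we have $\rk\tau_i(x)\leq1+\rk x$ and
$\rk\bigoplus_ix_i\leq1+\sup_i\rk x_i$. Call $x\in V$
\emph{$\emptyset$-free} if $\emptyset$ is not in the transitive closure of
$\{x\}$. Tags and joins preserve this property, and on $\emptyset$-free
objects both bounds hold without the term $1$.

The parity device in point 1 below is a familiar one, cf.\ Cai, F\"urer
\& Immerman, 1992 \cite{CFI}.

\begin{lemma}\label{count}
Let $(a_j),(b_j)$ be sequences of sets in $V^+$. For finite $F\subseteq\N$,
let $z_F$ be the join whose $j$-th component is $b_j$ if $j\in F$ and
$a_j$ otherwise.
\smallskip\\
1) The sets $\{z_F:\#F\text{ even}\}$ and $\{z_F:\#F\text{ odd}\}$ are
equal if and only if $a_j=b_j$ for some $j$.
\smallskip\\
2) The set $\{z_F:\#F\leq1\}$ has $1+\#\{j:a_j\neq b_j\}$ elements.
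\smallskip\\
3) From double sequences $(a_{ij}),(b_{ij})$ in $V^+$ one can enumerate a
relation, on atoms and tagged copies of these objects, whose $\ord$ is
\[
1+\#\{i:\forall j\ a_{ij}\neq b_{ij}\}
\]
whenever this number is finite. The same holds for $\ind$.
\end{lemma}

\begin{proof}
We have $z_F=z_G$ exactly when $a_j=b_j$ for all $j$ in the symmetric
difference of $F$ and $G$. This gives 1) and 2).

For 3), put $u_i=\tau_{\langle i,0\rangle}(0)$, and let $a'_{ij},b'_{ij}$
be the images of $a_{ij},b_{ij}$ under $\tau_{\langle i,j+1\rangle}$. The
only coincidences among these objects are $a'_{ij}=b'_{ij}$, when
$a_{ij}=b_{ij}$. Relate $a'_{ij}$ to $u_i$ and $b'_{ij}$ to $u_{i+1}$, in
both directions. Every point is then connected to some $u_i$, and the
sequence $u_0,u_1,\ldots$ is cut into classes exactly between those
$u_i,u_{i+1}$ for which $\forall j\ a_{ij}\neq b_{ij}$. This settles
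$\ind$. Adding the pairs $(u_i,u_{i+1})$ orders these classes linearly and
merges none of them.
\end{proof}

\begin{lemma}\label{ranks}\ \\
1) From a notation $\beta$ and codes $c,d,c_0,c_1,\ldots$ one computes
codes with ranks $\beta$, $\ \rk c+1$, $\ \sup_i\rk c_i$ and
$\min(\rk c,\rk d)$.
\smallskip\\
2) Let $c^*$ be the set code whose children are the $d^*$, for $d$ a
proper descendant of $c$. If $c$ is well-founded, $[c^*]$ is the von
Neumann ordinal $\rk c$.
\smallskip\\
3) One computes a code $\bigotimes_ic_i$ such that
\[
\textstyle\min_i\rk c_i\ \leq\ \rk\bigotimes_ic_i\ \leq\ \min_i(\rk c_i+i).
\]
\end{lemma}

\begin{proof}
1) Take as children, respectively: the codes attached to the smaller
notations; $c$; all children of the $c_i$; the codes attached to the pairs
made of a child of $c$ and a child of $d$.

\smallskip
2) The ranks of the proper descendants of $c$ are exactly the ordinals
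below $\rk c$. Conclude by induction.

\smallskip
3) The root is the tuple $(c_0)$. The children of $(d_0,\ldots,d_k)$ are
the tuples $(d'_0,\ldots,d'_k,c_{k+1})$ in which each $d'_i$ is a child of
$d_i$. A tuple has rank at most that of any of its coordinates. Every
tuple at depth $i$ has $c_i$ as a coordinate, whence the upper bound.

For the lower bound, we show by induction on ordinals
$\beta\leq\min_i\rk c_i$ that a tuple whose coordinates have rank
$\geq\beta$ has rank $\geq\beta$. For $\beta'<\beta$, each coordinate has
a child of rank $\geq\beta'$. By the induction hypothesis, so does the
tuple.
\end{proof}

\subsection{Syntactical complexity of equality and rank}

The next two propositions are known in substance. For the passage from
$\beta$ to $2\beta$ in iterated equality of r.e.\ sets, see \cite{CCK} and
Andrews \& San Mauro, 2022 \cite{AS}. For back-and-forth relations, see
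Harrison-Trainor, 2025 \cite{HT}, and Andrews, Gonzalez \& Zhu, 2026
\cite{AGZ}. For ranks of trees, see Greenberg, Montalb\'an \& Slaman, 2013
\cite{GMS}. We prove the exact uniform forms that we need.

For $x,y\in V$, write $x\sim_\beta y$ if $x,y$ are the same atom, or if
both are sets and, for each $\gamma<\beta$, every element of either one is
$\sim_\gamma$ to an element of the other. The same recursion with children
in place of elements defines $\sim_\beta$ on codes. By effective
transfinite induction, it is $\Pi_{2\beta}$ uniformly in $\beta$.

\begin{proposition}[Equality]\label{eq}\ \\
1) On objects of rank $\leq\beta$, the relation $\sim_\beta$ is equality.
\smallskip\\
2) From $\beta$ and a $\Pi_{2\beta}$ sentence $\theta$ one computes
$\emptyset$-free objects $a,b$ of rank $\leq\beta$, which are sets if
$\beta\geq1$, such that $a=b$ if and only if $\theta$ is true.
\end{proposition}

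\begin{proof}
1) First, if $\rk x<\beta$ and $x\sim_\beta y$, then $x=y$. This follows by
induction on $\rk x$, taking $\gamma=\rk x$ in the definition.

We now argue by induction on $\beta$. The case $0$ is clear. If
$\beta=\gamma+1$, the elements of the two objects have rank $\leq\gamma$,
and the induction hypothesis applies. If $\beta$ is a limit, each element
has rank $<\gamma$ for some $\gamma<\beta$, and the first observation
applies.

\smallskip
2) We use effective transfinite recursion. For $\beta=0$, take equal or
distinct atoms. For $\beta=1$, write $\theta$ as
$\forall i\,\exists j\,R(i,j)$ with $R$ recursive, and take $a=\N$ and
$b=\{0\}\cup\{i+1:\exists j\,R(i,j)\}$.

Let $\beta=\gamma+1$ with $\gamma\geq1$. Write
$\theta=\bigwedge_i\bigvee_j\theta_{ij}$ with $\theta_{ij}$ in
$\Pi_{2\gamma}$, and let $a_{ij},b_{ij}$ be the sets attached to
$\theta_{ij}$. For each $i$, Lemma~\ref{count}(1) gives $\emptyset$-free
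sets $A_i,B_i$ of rank $\leq\gamma+1$ which are equal exactly when
$\bigvee_j\theta_{ij}$ holds. Take $a=\bigoplus_iA_i$ and
$b=\bigoplus_iB_i$.

If $\beta$ is a limit, then $\theta=\bigwedge_i\theta_i$ with $\theta_i$
in $\Pi_{2\beta_i}$ and $1\leq\beta_i<\beta$. Take the joins of the sets
attached to the $\theta_i$.
\end{proof}

\begin{proposition}[Rank]\label{rank}\ \\
1) The relation $\rk c\geq\omega\gamma+k$ is $\Sigma_{2\gamma+1}$,
uniformly in $\gamma$ and $k\in\N$.
\smallskip\\
2) From $\gamma$ and a $\Sigma_{2\gamma+1}$ sentence $\sigma$ one computes
a code $t(\sigma)$ whose rank is $\infty$ if $\sigma$ is true, and at most
$\omega\gamma$ if $\sigma$ is false.
\end{proposition}

\begin{proof}
We use effective transfinite recursion on $\gamma$.

1) The relation holds when a chain of $k$ children leads from $c$ to some
$d$ with $\rk d\geq\omega\gamma$. The latter condition is trivial if
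$\gamma=0$. Otherwise it is the conjunction of $\rk d\geq\omega\gamma'+m$
over $\gamma'<\gamma$ and $m\in\N$, so it is $\Pi_{2\gamma}$.

\smallskip
2) For $\gamma=0$, enumerate an ill-founded child as soon as $\sigma$ is
verified. For $\gamma>0$, write $\sigma=\bigvee_j\bigwedge_i\sigma_{ji}$
with $\sigma_{ji}$ in $\Sigma_{2\gamma_{ji}+1}$ and $\gamma_{ji}<\gamma$.
The children of $t(\sigma)$ are the codes $\bigotimes_it(\sigma_{ji})$,
$j\in\N$. If $\sigma$ is true, one of them has rank $\infty$. If not, the
$j$-th one has rank at most $\omega\gamma_{ji}+i<\omega\gamma$, where $i$
is such that $\sigma_{ji}$ is false.
\end{proof}

Our last tool turns $\sim_\mu$ into equality. It is a set valued form of
the Scott invariants of infinitary logic. What matters here is that it
needs only a \emph{code} of the ordinal $\mu$, and no notation for it.

\begin{lemma}[Truncation]\label{trunc}
From codes of $x\in V$ and of a von Neumann ordinal $\mu$ one computes a
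code of an object $T(x,\mu)$, which is a set if $x$ is, such that
\[
\rk T(x,\mu)\leq3\mu\qquad\text{and}\qquad
T(x,\mu)=T(y,\mu)\ \Leftrightarrow\ x\sim_\mu y.
\]
\end{lemma}

\begin{proof}
Put $T(a,\mu)=a$ for atoms. For sets, using Kuratowski pairs, put
\[
T(x,\mu)=\{(\gamma,T(y,\gamma)):\gamma\in\mu,\ y\in x\}.
\]
On codes, let $\gamma$ and $y$ range over the children of the two given
codes. The equivalence follows by induction on $\mu$. So does the bound,
since the displayed pair has rank at most
$3\gamma+2<3(\gamma+1)\leq3\mu$.
\end{proof}

\section{Main Theorem}

\subsection{Main theorem}

\begin{theorem}[Main Theorem]\label{main}
Let $\beta\geq1$, $\delta\geq1$, $\gamma\geq0$ be recursive ordinals, and
let $\lambda=\omega\delta$.
\smallskip\\
1) Up to additive constants, which may depend on $X$, the cardinal and
ordinal representations have the following complexities.
\[
\renewcommand{\arraystretch}{1.4}
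\begin{array}{c|cccc}
X&K[\card_X]&K[\Delta\card_X]&K[\ord_X]&K[\Delta\ord_X]\\ \hline
V_1&K^\infty_1&K_2&K^\infty_2&K_3\\
V_{\beta+1}&K^\infty_{2\beta}&K_{2\beta+1}&K^\infty_{2\beta+2}&K_{2\beta+3}\\
V_\lambda&K_{2\delta,\lambda}&K_{2\delta,\lambda}&K^\infty_{\lambda+1}&K_{\lambda+2}\\
V&K_{\PP}&K_{\PP}&K_{\PP}&K_{\PP}\\
V^+&K^\infty_{\PP}&K^\Delta_{\PP}&K^\infty_{\PP}&K^\Delta_{\PP}
\end{array}
\]
The table remains valid with $\ind$ in place of $\ord$.
\smallskip\\
2) For each of these $X$, we have
$K[\Church_X]\eqct K[\Delta\Church_X]\eqct K$.
\smallskip\\
3) $K[\vN_\gamma]\eqct K^\infty_{2\gamma+1}$ and
$K[\Delta\vN_\gamma]\eqct K_{2\gamma+2}$.
\end{theorem}

The case $X=V_1$ is that of \cite{FG02,FG06}. The proof occupies
\S\S\ref{sChurch}--\ref{sAFA}.

\begin{corollary}\label{cor}\ \\
1) For recursive $\xi\geq1$, every $K^\infty_\xi$, and every $K_\xi$ with
$\xi$ a successor, is the complexity of one of the above representations
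or of its difference version.
\smallskip\\
2) For a recursive limit ordinal $\lambda$, the complexity
$K[\card_{V_\lambda}]$ belongs to the jump hierarchy if and only if
$\lambda$ is a multiple of $\omega^\omega$. It is then $\eqct K_\lambda$.
Otherwise,
\[
K_\xi\supct K[\card_{V_\lambda}]\supct K_\lambda
\qquad\text{for all }1\leq\xi<\lambda.
\]
3) The chain $K[\card_X]\supct K[\Delta\card_X]\supct K[\ord_X]$ holds at
all recursive successor ranks. At recursive limit ranks only its first
inequality becomes an equality. Over $V$ both do. Over $V^+$ the second
inequality is reversed.
\end{corollary}

\begin{proof}
Points 1 and 3 follow from Thm.~\ref{main} and Prop.~\ref{hier} and
\ref{mixed}. For point 2, by the same propositions, it suffices to decide
when $2\delta=\omega\delta$. This fails if $\delta$ is a successor. If
$\delta$ is a limit, it says that $\delta=\lambda$, that is,
$\lambda=\omega\lambda$. By Cantor normal form, this holds exactly for the
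multiples of $\omega^\omega$.
\end{proof}

\begin{example}
Cardinals of r.e.\ subsets of $V_1$, $V_2$, $V_3$ give $K^\infty$,
${K'}^\infty$, ${K'''}^\infty$. If all finite ranks are allowed at once,
we get $K_{2,\omega}$. Up to a constant, its value at $n$ is the least
$K'$-complexity of a formula of first-order arithmetic which defines $n$.
\end{example}

\subsection{$K[\Church]$ and $K$}\label{sChurch}

The argument of \cite{FG02} proves point 2 of Thm.~\ref{main} for every
$X$. From $n$ one computes a program which composes an index with itself
$n$ times. Conversely, the successor function on atoms, left undefined on
sets, has an index. If $\Church_X(W)=n$, then $W$ sends this index to some
$e$ such that $\varphi_e(0)$ is the code $2n$ of the atom $n$. So $n$ is
recovered by a partial recursive procedure. Both translations extend to
differences.

\subsection{Representations $\rho$ such that $K[\rho]\eqct K^\infty_\Gamma$}

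\begin{lemma}\label{crit}
Suppose that a representation $\rho$ satisfies the following conditions.
\begin{itemize}
\item[(A)] Some $\Gamma$ relation in $(e,k)$ agrees with $k<\rho(W_e)$
whenever $\rho(W_e)$ is defined.
\item[(B)] For each $S\subseteq\prog\times\N$ in $\Gamma$ there is a total
recursive $h$ such that $\rho(W_{h(p)})=1+\#S_p$ whenever $S_p$ is finite.
\end{itemize}
Then $K[\rho]\eqct K^\infty_\Gamma$ and
$K[\Delta\rho]\eqct K^\Delta_\Gamma$. For $\Gamma=\Sigma_\xi$, the latter
is $\eqct K_{\xi+1}$.
\end{lemma}

\begin{proof}
Condition (A) uniformly provides a $\Gamma$ set with $\rho(W_e)$ elements.
Hence $K^\infty_\Gamma\leqct K[\rho]$ and
$K^\Delta_\Gamma\leqct K[\Delta\rho]$.

Apply (B) to $S_p=\{k:\#U^\Gamma_p\geq k+2\}$. If $\#U^\Gamma_p=n\geq1$,
then $\rho(W_{h(p)})=n$. The single value $n=0$ only affects the constant,
so $K[\rho]\leqct K^\infty_\Gamma$. For differences, apply (B) to
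$(U^\Gamma_p)^0$ and $(U^\Gamma_p)^1$; the two added units cancel. The
last assertion is Prop.~\ref{hier}(1).
\end{proof}

\subsection{$K[\card]$ at successor ranks and $K[\vN]$}

\begin{theorem}
Let $\beta,\gamma\geq0$ be recursive. Conditions (A) and (B) hold\\
1) for $\card_{V_{\beta+1}}$, with $\Gamma=\Sigma_{\max(1,2\beta)}$,\\
2) for $\vN_\gamma$, with $\Gamma=\Sigma_{2\gamma+1}$.
\end{theorem}

\begin{proof}
1) By Prop.~\ref{eq}(1), the cardinal exceeds $k$ exactly when $W_e$
contains $k+1$ codes no two of which are $\sim_\beta$. This gives (A).

For (B) with $\beta=0$, enumerate the atoms $0$ and $i+1$, for $i\in S_p$.
If $\beta\geq1$, Prop.~\ref{eq}(2) gives $\emptyset$-free sets $a_i,b_i$
of rank $\leq\beta$ which differ exactly when $i\in S_p$.
Lemma~\ref{count}(2) then yields $1+\#S_p$ objects of rank $\leq\beta$.

\smallskip
2) On the domain, $k<\vN_\gamma(W_e)$ means that the code $2e+1$ has rank
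$\geq\omega\gamma+k+1$. So (A) follows from Prop.~\ref{rank}(1).

For (B), let $\sigma_k$ be the $\Sigma_{2\gamma+1}$ sentence
$\#S_p\geq k$. By Lemma~\ref{ranks} we compute a code of the von Neumann
ordinal
\[
\sup_k\ \min(\omega\gamma+k+1,\ \rk t(\sigma_k)).
\]
The $k$-th term is $\omega\gamma+k+1$ if $k\leq\#S_p$, and is at most
$\omega\gamma$ otherwise. Enumerate the children of this code.
\end{proof}

\subsection{$K[\ord]$ at recursive ranks}

\begin{theorem}
Let $\alpha\geq1$ be recursive. Put $\varepsilon=2\beta+1$ if
$\alpha=\beta+1$, and $\varepsilon=\alpha$ if $\alpha$ is a limit. Then
$\ord_{V_\alpha}$ and $\ind_{V_\alpha}$ satisfy (A) and (B) with
$\Gamma=\Sigma_{\varepsilon+1}$.
\end{theorem}

\begin{proof}
1) On codes of rank $<\alpha$, equality of values agrees with a
$\Sigma_\varepsilon$ relation. For $\alpha=\beta+1$, take $\sim_\beta$.
For $\alpha$ limit, take
\[
\exists\beta<\alpha\ (\rk c<\beta\ \wedge\ \rk d<\beta\ \wedge\
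c\sim_\beta d),
\]
which is $\Sigma_\alpha$ by Prop.~\ref{rank}(1). The generated preorder,
or equivalence relation, is witnessed by finite chains of pairs from $W_e$
and of equalities. It is therefore $\Sigma_\varepsilon$ too. The existence
of $k+1$ pairwise inequivalent points in the field is then
$\Sigma_{\varepsilon+1}$. This is (A).

\smallskip
2) Let $\Sigma_\varepsilon$ be the class of $A$-r.e.\ relations, and write
$S_p=\{m:\exists w\ (p,m,w)\notin B\}$ with $B$ r.e.\ in $A$. Let $P_p$
consist of the $\langle m,w,s\rangle$ such that $(p,m,w)\notin B$ and $s$
is the least stage by which all $(p,m,w')$ with $w'<w$ have entered $B$.
Then $P$ is $\Pi_\varepsilon$, and $\#P_p=\#S_p$.

The statement $i\notin P_p$ is a disjunction $\bigvee_j\theta_{ij}$, with
$\theta_{ij}$ in $\Pi_{2\beta_{ij}}$ and $\beta_{ij}<\alpha$.
Prop.~\ref{eq}(2) gives $\emptyset$-free objects
$a_{ij},b_{ij}\in V_\alpha$ which are equal exactly when $\theta_{ij}$
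holds. Their tagged copies are in $V_\alpha$. Lemma~\ref{count}(3) now
gives (B).
\end{proof}

\subsection{$K[\card]$ at limit ranks and $K_{2\delta,\lambda}$}

A relation with finitely many classes may use objects of unbounded rank
below $\lambda$, but a finite set may not. So a program for a finite
subset of $V_\lambda$ implicitly determines a bound below $\lambda$. We
show that such a bound can be found at level $2\delta$. Conversely, any
bound found at that level can be exceeded, while staying below $\lambda$,
by a code built with no oracle.

\begin{theorem}\label{limit}
If $\lambda=\omega\delta$ with $\delta\geq1$ recursive, then
\[
K[\card_{V_\lambda}]\eqct K[\Delta\card_{V_\lambda}]
\eqct K_{2\delta,\lambda}.
\]
\end{theorem}

\begin{proof}
Subtracting the cardinal of the empty set shows that
$K[\Delta\card_{V_\lambda}]\leqct K[\card_{V_\lambda}]$. Two inequalities
remain.

\medskip
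1) \emph{$K_{2\delta,\lambda}\leqct K[\Delta\card_{V_\lambda}]$.}
Given $p$, let $W=U^1_p$, and compute set codes $c_0,c_1$ whose sets of
children are $W^0,W^1$. Consider the relation
\[
\gamma<\delta\ \wedge\ \rk c_0<\omega\gamma+k\ \wedge\
\rk c_1<\omega\gamma+k
\]
in $(p,\gamma,k)$. By Prop.~\ref{rank}(1) it is $\Sigma_{2\delta}$,
because $2\gamma+1<2\delta$ for $\gamma<\delta$. Uniformizing it gives a
partial function $p\mapsto\beta=\omega\gamma+k$ with $\Sigma_{2\delta}$
graph.

Suppose that $\Delta\card_{V_\lambda}(W)=n$. Then $[c_0]$ and $[c_1]$ are
finite subsets of $V_\lambda$, so their ranks are below $\lambda$ and
$\beta$ is defined. On $W^0\cup W^1$, equality of values is $\sim_\beta$.
Hence $n$ is the only $m$ satisfying the condition
\begin{center}
for some $j$, $W^0$ has exactly $m+j$ classes and $W^1$ exactly $j$
classes modulo $\sim_\beta$.
\end{center}
This condition is $\Sigma_{2\beta+1}$ uniformly in $p$ and $\beta$. From
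$p$ and $\beta$ we thus compute $q$ with $\Phi_{2\beta+1}(q)=n$. The map
$p\mapsto\langle2\beta+1,q\rangle$ has a $\Sigma_{2\delta}$ graph, and
$2\beta+1<\lambda$. Therefore $K_{2\delta,\lambda}(n)\leq|p|+O(1)$.

\medskip
2) \emph{$K[\card_{V_\lambda}]\leqct K_{2\delta,\lambda}$.}
We describe a construction which is total recursive in $p$.

For $1\leq\xi<\lambda$ and $q\in\prog$, the statement
$\Phi_{2\delta}(p)=\langle\xi,q\rangle$ is a disjunction of sentences,
each of which is $\Pi_{2\gamma+1}$ for an effectively given
$\gamma<\delta$. List all these disjuncts, for all $\xi$ and $q$, as
$\pi_0,\pi_1,\ldots$ Let $\gamma_k,\xi_k,q_k$ be the data attached to
$\pi_k$, and put
\[
\beta_k=\max(\xi_k,\gamma_0+1,\ldots,\gamma_k+1)<\lambda.
\]
\begin{itemize}
\item Let $\sigma_{km}$ say that $\pi_k$ is the first true sentence of the
list and that $\Phi_{\xi_k}(q_k)$ is defined and $\geq m+2$. This is a
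$\Sigma_{2\beta_k}$ sentence. By Prop.~\ref{eq}(2), compute sets
$a_{km},b_{km}$ of rank $\leq\beta_k$ which differ exactly when
$\sigma_{km}$ is true.
\item Let $r_k=\rk t(\neg\pi_k)$. By Prop.~\ref{rank}(2), $r_k=\infty$ if
$\pi_k$ is false, and $r_k\leq\omega\gamma_k$ if $\pi_k$ is true. By
Lemma~\ref{ranks}, compute a code of the von Neumann ordinal
\[
\mu=\sup_k\ \min(\beta_k,r_0,\ldots,r_{k-1}).
\]
\item Apply Lemma~\ref{count}(2) to the sets $T(a_{km},\mu)$ and
$T(b_{km},\mu)$, indexed by $\langle k,m\rangle$. Let $W_{h(p)}$ be the
resulting set of codes.
\end{itemize}

Suppose now that $\Phi_{2\delta}(p)=\langle\xi,q\rangle$, where
$1\leq\xi<\lambda$ and $\Phi_\xi(q)=n\geq1$. Let $\pi_l$ be the first true
sentence of the list, so that $(\xi_l,q_l)=(\xi,q)$. In the definition of
$\mu$, the $k$-th term is $\beta_k$ for $k\leq l$, and is at most
$\omega\gamma_l$ for $k>l$. Hence
\[
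\beta_l\ \leq\ \mu\ \leq\ \max(\beta_0,\ldots,\beta_l,\omega\gamma_l)
\ <\ \lambda.
\]
If $k\neq l$, then $a_{km}=b_{km}$, so their truncations are equal. If
$k=l$, both sets have rank $\leq\mu$. By Lemma~\ref{trunc} and
Prop.~\ref{eq}(1), their truncations then differ exactly when they do,
that is, when $m+2\leq n$.

So exactly $n-1$ pairs differ, and the codes in $W_{h(p)}$ have exactly
$n$ values. These have rank at most $1+3\mu$, which is below $\lambda$
since $\lambda$ is a limit. Thus $\card_{V_\lambda}(W_{h(p)})=n$, and
$K[\card_{V_\lambda}](n)\leq|p|+O(1)$.
\end{proof}

\begin{remark}
The definition of $\card_{V_\lambda}$ uses no ordinal notations. Hence, up
to a constant, $K_{2\delta,\omega\delta}$ does not depend on the
presentation chosen in Notation~\ref{not}.
\end{remark}

\subsection{Unbounded ranks and $K_{\PP}$}

We use Kleene's normal form (cf.\ \cite{Rogers}) in the following shape:
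from a $\PP$ statement one computes a code which is well-founded exactly
when the statement is true.

\begin{theorem}
If $\rho$ is $\card_V$, $\ord_V$ or $\ind_V$, then
$K[\rho]\eqct K[\Delta\rho]\eqct K_{\PP}$.
\end{theorem}

\begin{proof}
As before, $K[\Delta\rho]\leqct K[\rho]$.

\smallskip
1) Write down the counting statement $\Delta\rho(U^1_p)=n$ with a relation
variable $E$ in place of equality of values, omitting the requirement of
well-foundedness. This is an arithmetical formula $\psi(p,n,E)$. Stability
of $E$ is arithmetical too, so
\[
S_p=\{n:\psi(p,n,E)\text{ holds for every stable }E\}
\]
defines a $\PP$ relation. Stable relations exist, and they all agree with
equality of values on well-founded codes. Hence $\Delta\rho(U^1_p)=n$
implies $S_p=\{n\}$. This gives $K_{\PP}\leqct K[\Delta\rho]$.

\smallskip
2) Given $p$, compute codes $t_m$ such that $t_m$ is well-founded exactly
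when $\Phi_{\PP}(p)=m$. By Lemma~\ref{ranks}, compute a code $c$ of rank
$\mu=\rk(\bigotimes_mt_m)+1$, and codes $c_m$ of rank
$\min(\rk t_m,\mu)$. Attach to $\langle m,i\rangle$ the pair
$([c_m^*],[c^*])$ if $i+2\leq m$, and the pair $([c^*],[c^*])$ otherwise.

Suppose that $\Phi_{\PP}(p)=n\geq1$. Then $t_n$ is the only well-founded
code among the $t_m$, and Lemma~\ref{ranks}(3) gives
\[
\rk t_n<\mu\leq\rk t_n+n+1<\infty.
\]
So all these pairs consist of von Neumann ordinals in $V$, and
$[c_m^*]\neq[c^*]$ exactly when $m=n$. Thus $n-1$ pairs differ. Apply
Lemma~\ref{count}(2), or Lemma~\ref{count}(3) with sequences constant in
$j$. We obtain, recursively in $p$, an r.e.\ set $W$ with $\rho(W)=n$.
Hence $K[\rho]\leqct K_{\PP}$.
\end{proof}

\subsection{Non-well-founded sets and $K^\infty_{\PP}$}\label{sAFA}

Bisimilarity is known to be complete analytic, cf.\ S\'anchez Terraf, 2012
\cite{ST}. The proof below includes the effective form of this fact.

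\begin{theorem}
The representations $\card_{V^+}$, $\ord_{V^+}$ and $\ind_{V^+}$ satisfy
(A) and (B) with $\Gamma=\PP$.
\end{theorem}

\begin{proof}
1) Two codes have the same value exactly when some stable relation relates
them. So equality is $\Sigma^1_1$, and so are the generated preorders and
equivalence relations. The existence of $k+1$ pairwise distinct, or
pairwise inequivalent, points is therefore $\PP$. This is (A).

\smallskip
2) We claim that a code $t$ is ill-founded if and only if $[d^*]=[e^*]$
for some descendant $d$ of $t$ (possibly $t$ itself) and some child $e$ of
$d$. If $t$ is well-founded, these two values are distinct ordinals.

Suppose that $t$ is ill-founded. For an ill-founded code $d$, the ranks of
its well-founded descendants form an ordinal $o(d)$, and $o$ does not
increase along descendants. Choose an ill-founded descendant $d$ of $t$
with $o(d)$ least. For every ill-founded descendant $e$ of $d$, including
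$d$,
\[
[e^*]=o(d)\ \cup\ \{[f^*]:f\text{ is an ill-founded proper descendant of }e\},
\]
and the second set is nonempty. Identifying all these $[e^*]$ is thus a
bisimulation, so they are all equal. Since $d$ has an ill-founded child,
the claim follows.

Now let $S$ be $\PP$. Given $p$ and $i$, compute a code $t$ which is
well-founded exactly when $i\in S_p$. List the pairs $([d^*],[e^*])$ of the
claim, inserting the pair $(\emptyset,\{\emptyset\})$ while waiting for the
enumeration. Lemma~\ref{count}(1) gives sets $a_i,b_i$ which differ
exactly when $i\in S_p$. Points 2 and 3 of the same lemma give (B).
\end{proof}

Together with Lemma~\ref{crit}, this completes the proof of
Thm.~\ref{main}.

\end{document}
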